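\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{float,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CS}{\mathcal{S}_{Y\mid X}}
\newcommand{\Span}{\operatorname{Span}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{\textbf{The Path of the Smoothed Mode Determines a Skewed Distribution: Exhaustive Modal Dimension Reduction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modal regression has been proposed as a way to recover the whole central subspace when the errors are skewed. The conditional mode alone cannot guarantee this. We show that the Gaussian-smoothed mode can, once its bandwidth is allowed to vary. If a distribution is not symmetric and $Ee^{|Y|^q}<\infty$ for some $q>2$, then the position of its smoothed mode over any interval of bandwidths determines it among all distributions with such tails. The statement is false for $q=2$. It follows from a rigidity theorem for the heat equation: under the same tail condition, a single curved arc of zeros determines a solution up to a constant factor. As a consequence, the modal outer product of gradients, summed over almost any $d$ bandwidths, spans the $d$-dimensional central subspace. Consistent and root-$n$ estimators are given, and their response bandwidths do not tend to zero.

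\textbf{Keywords:} sufficient dimension reduction; central subspace; modal regression; identifiability; heat equation.
\end{abstract}

\section{Introduction}

Let $Y$ be a real response and $X$ a predictor in $\R^p$. Sufficient dimension reduction looks for a matrix $B$ with few columns such that
\begin{equation}\label{sdr}
Y\indep X\mid B^\top X .
\end{equation}
The smallest column space satisfying \eqref{sdr} is the central subspace $\CS$ \citep{Cook}, and we write $d$ for its dimension. The directions on which $E(Y\mid X)$ depends form the central mean subspace \citep{CookLi}, which may be smaller. A method is \emph{exhaustive} if its population target is all of $\CS$.

Inverse regression methods, beginning with \citet{Li91}, use moments of $X$ given $Y$ and restrict the law of $X$. Forward methods avoid this restriction. Among them, the outer product of gradients (OPG) of \citet{Xia02}, see also \citet{Samarov}, recovers the central mean subspace. It becomes exhaustive when the mean is replaced by the conditional density \citep{Xia07}, by a rich family of conditional expectations \citep{YinLi}, or by all conditional quantiles \citep{KongXia}. Each of these replacements visibly encodes the whole conditional law.

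Modal regression \citep{YLL,YaoLi} uses only the location of a peak. \citet{LDG} combined it with OPG to obtain the local modal OPG (LMOPG). They observed that under skewed errors the mode responds to directions that the mean misses, and they proposed LMOPG as an estimator of the whole central subspace. Their theory sends the response bandwidth $h$ to zero and assumes that the gradients of the mode span $d$ dimensions. Their simulations keep $h$ fixed, so the quantity being fitted is the mode of the conditional law convolved with $N(0,h^2)$; such smoothed modes also appear in \citet{Chen}. This leaves the basic question open: \emph{is skewness enough for the position of the mode to reveal every direction?}

For the ordinary mode, or for finitely many bandwidths fixed in advance, the answer is no (Section~\ref{finite}). Counting suggests that it should remain no when all large bandwidths are used. In the expansion of the smoothed mode in powers of $h^{-2}$, each new coefficient involves two new moments, so half of the distribution seems to be lost.

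In this paper we prove that nothing is lost. Among distributions with $Ee^{|Y|^q}<\infty$ for some $q>2$, every asymmetric one is determined by an arbitrarily short piece of the path of its smoothed mode. No density, unimodality or genericity is assumed. We give an explicit counterexample with Gaussian tails, so the exponent $2$ is sharp. It follows that LMOPG is exhaustive under skewness as soon as its response bandwidth varies. For dimension reduction the tail condition costs nothing, since a bounded increasing transformation of $Y$ preserves $\CS$.

The closest earlier results concern the recovery of a signal from the zeros of its Gaussian smoothings. \citet{YP} recovered almost all signals, within a polynomial model, from their zero-crossing contours. \citet{AK} proved that an exponentially decaying signal on the line is determined, up to a factor, by all zeros of its smoothed second derivative along a suitable sequence of scales. Their argument uses contours that behave like $h$ times a \emph{nonzero} root of a Hermite polynomial. The mode corresponds to the root $0$, which all odd Hermite polynomials share, and their genericity condition fails for it. \citet{PS} showed that the common zeros of two bounded solutions of the heat equation are isolated if there are none near time zero. We classify the non-isolated common zeros for light-tailed data, with no such assumption. In the language of heat conduction the smoothed mode is the hot spot. Critical points that do not move were characterized by \citet{MS}, and \citet{EGP} showed that local hot spots can follow prescribed paths approximately. Our result says that the exact path of a moving hot spot determines the initial temperature.

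The proof continues the mode to complex bandwidths. At a branch point of this continuation a nonzero Hermite root appears, and the arithmetic idea of \citet{AK} applies there. The main work is to show that a branch point must exist.

Section 2 sets up the model and the estimator. Section 3 states the theorems. Section 4 shows by examples that their hypotheses are needed, and Section 5 concludes. The proofs are in the Appendix.

\section{Multiscale modal outer-product gradient method}

\subsection{The smoothed mode model}

Let $\phi_h$ be the $N(0,h^2)$ density. For a finite signed measure $\mu$ on $\R$, put
\[
u_\mu(m,t)=\int\phi_{\sqrt t}(m-y)\,\mu(dy),\qquad t=h^2>0,
\]
so that $\partial_tu_\mu=\frac12\partial_m^2u_\mu$. A \emph{critical point} of $\mu$ at bandwidth $h$ is a zero of $\partial_mu_\mu(\cdot,h^2)$. It is \emph{degenerate} if $\partial_m^2u_\mu$ also vanishes there. A \emph{mode} at bandwidth $h$ is a global maximizer of $u_\mu(\cdot,h^2)$.

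We call $\mu$ \emph{light-tailed} if $\int e^{|y|^q}|\mu|(dy)<\infty$ for some $q>2$. In that case
\[
L_\mu(z,s)=\int e^{zy+sy^2/2}\,\mu(dy)
\]
is entire on $\C^2$. A probability measure is \emph{skewed} if it is not symmetric about any point.

Write $\mu_x$ for the law of $Y$ given $X=x$, and $u_x$, $L_x$ for the corresponding functions. We use two conditions.

\medskip
(A1) With probability one, $\mu_X$ is light-tailed and skewed.

(A2) $X$ takes values in an open convex set $\Omega$, on which it has a continuous positive density $f$. Each $\mu_x$ is light-tailed, and $L_x(z,s)$ and $\nabla_xL_x(z,s)$ are continuous on $\Omega\times\C^2$.
\medskip

The requirement on $L_x$ holds, for example, if $Y\in[0,1]$ has a conditional density whose gradient in $x$ is continuous on $\Omega\times[0,1]$.

By the implicit function theorem, a nondegenerate critical point $m$ of $\mu_x$ moves with $x$ with gradient
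\begin{equation}\label{slope}
b(x,h,m)=-\frac{\nabla_x\partial_mu_x(m,h^2)}{\partial_m^2u_x(m,h^2)} .
\end{equation}
At degenerate critical points we set $b=0$.

\begin{lemma}\label{basic}
Under \textup{(A2)}, $\CS$ exists and is the orthogonal complement of
\[
\mathcal N=\{v\in\R^p: v^\top\nabla_xL_x(z,0)=0\text{ for all }x\in\Omega,\ z\in\C\}.
\]
Every vector \eqref{slope} belongs to $\CS$. For each $x$, degenerate critical points occur at only countably many bandwidths.
\end{lemma}

Let $m(x,h)$ be any measurable choice of critical point, such as a global or local mode. Define
\[
\Gamma(b)=\frac{bb^\top}{1+\|b\|^2},\qquad \Lambda_h=E\,\Gamma\{b(X,h,m(X,h))\}.
\]
The denominator serves only to avoid moment conditions. Lemma~\ref{basic} gives $\Span(\Lambda_h)\subseteq\CS$, and the issue is the reverse inclusion.

\subsection{Methodology}

Let $(X_i,Y_i)$, $i\le n$, be an i.i.d.\ sample, with the response transformed into $[0,1]$. Let $K_a(\cdot)=a^{-p}K(\cdot/a)$ be a kernel on $\R^p$. Fix an absolutely continuous probability distribution $\Pi$ on $(0,\infty)$, for example the uniform distribution on a short interval. Algorithm~\ref{alg} uses the local objective of \citet{LDG}. The essential change is that each local fit draws its own response bandwidth from $\Pi$, so the number of fits stays the same.

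\begin{algorithm}[H]
\caption{Multiscale LMOPG}\label{alg}
\begin{algorithmic}[1]
\For{$j=1,\dots,n$}
\State Draw $H_j\sim\Pi$, independently of everything else.
\State Find a maximizer $(\hat\theta_0,\hat\theta_1)$ over $\Theta=[-1,2]\times\{\theta_1\in\R^p:\|\theta_1\|\le1\}$ of
\[
\mathcal L_j(\theta)=\frac1n\sum_{i=1}^nK_a(X_i-X_j)\,\phi_{H_j}\{Y_i-\theta_0-\theta_1^\top(X_i-X_j)/a\}.
\]
\State Set $\hat b_j=\hat\theta_1/a$.
\EndFor
\State Return the projection $\hat P$ onto the $d$ leading eigenvectors of $\hat\Lambda=n^{-1}\sum_j\Gamma(\hat b_j)$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Properties}

We begin with the rigidity theorem for the heat equation.

\begin{theorem}\label{arc}
Let $\mu\ne0$ and $\nu$ be light-tailed signed measures, and let $k\ge0$ be an integer. Suppose that $\partial_m^ku_\mu$ and $\partial_m^ku_\nu$ both vanish on an arc in the half-plane $t>0$ that is not contained in a straight line. Then $\nu=c\mu$ for a constant $c$.
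\end{theorem}

For probability measures and $k=1$, straight lines come only from symmetry. This gives our main result.

\begin{theorem}\label{path}
Let $\mu$ and $\nu$ be light-tailed probability measures. Suppose that either
\begin{enumerate}
\item[(a)] they have a common mode at infinitely many bandwidths $h\ge h_0$, for some $h_0>0$; or
\item[(b)] they have a common critical point at uncountably many bandwidths.
\end{enumerate}
Then $\mu=\nu$, or $\mu$ and $\nu$ are both symmetric about the same point.
\end{theorem}

The next theorem answers the question in the Introduction. Part (i) needs no smoothness and covers nonlinear reductions. Parts (ii) and (iii) hold whichever critical point is selected at each $(x,h)$.

\begin{theorem}\label{exh}
Assume \textup{(A1)}.
\begin{enumerate}
\item[(i)] Let $\mathcal H$ be a countably infinite set of bandwidths bounded away from zero, and let $M_h(x)$ be the smallest mode of $\mu_x$ at bandwidth $h$. For any measurable vector-valued map $R$, we have $Y\indep X\mid R(X)$ if and only if each $M_h(X)$, $h\in\mathcal H$, is almost surely a function of $R(X)$.
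\item[(ii)] Under \textup{(A2)}, $\Span\{\int\Lambda_h\,\Pi(dh)\}=\CS$ for every absolutely continuous $\Pi$.
\item[(iii)] Under \textup{(A2)}, $\Span(\Lambda_{h_1}+\dots+\Lambda_{h_d})=\CS$ for almost every $(h_1,\dots,h_d)\in(0,\infty)^d$.
\end{enumerate}
\end{theorem}

Condition (A1) can be arranged even when the original errors are symmetric or heavy-tailed.

\begin{proposition}\label{transf}
Suppose that $\mu_X$ almost surely has at least three support points. Let $T:\R\to[0,1]$ be strictly increasing. For all but countably many $\lambda>0$, the response $(e^{\lambda T(Y)}-1)/(e^\lambda-1)\in[0,1]$ satisfies \textup{(A1)}. It has the same sufficient reductions as $Y$.
\end{proposition}

We now turn to estimation. Let $P$ be the orthogonal projection onto $\CS$.

\begin{theorem}\label{cons}
Assume \textup{(A1)}, \textup{(A2)} and $Y\in[0,1]$. Let $K$ be a bounded symmetric density with compact support, and let $a\to0$ with $na^{p+2}\to\infty$. Then the output of Algorithm~\ref{alg} satisfies $\|\hat P-P\|\to0$ in probability.
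\end{theorem}

With more smoothness, a higher-order kernel gives the parametric rate. Put
\[
U(x,m,h)=f(x)u_x(m,h^2),\qquad \hat U(x,m,h)=\frac1n\sum_{i=1}^nK_a(X_i-x)\phi_h(m-Y_i).
\]
Let $\hat M_h(x)$ maximize $\hat U$ over $m\in[-1,2]$, and let $\hat b(x,h)=-\nabla_x\partial_m\hat U/\partial_m^2\hat U$ at that point (zero if the denominator vanishes). For a smooth weight $\omega\ge0$ with compact support in $\Omega$, set
\[
\hat\Sigma=\iint\hat b\,\hat b^\top\omega\,dx\,d\Pi,\qquad
\Sigma=\iint\nabla M_h\nabla M_h^\top\,\omega\,dx\,d\Pi .
\]

(A3) $\Pi$ has compact support in $(0,\infty)$, and the mode is unique and nondegenerate for all $(x,h)\in\operatorname{supp}\omega\times\operatorname{supp}\Pi$.

(A4) For some integer $r>p+2$, the derivatives $\partial_x^\alpha\partial_m^kU$ with $|\alpha|\le r+1$ and $k\le4$ are continuous, and $K$ is a smooth compactly supported kernel of order $r$. Moreover $na^{2r}\to0$ and $na^{2p+4}/(\log n)^2\to\infty$.
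\medskip

For $Y\in[0,1]$ and $h>1/2$, the mode is automatically the only critical point and is nondegenerate. Indeed, $\partial_m^2\log u_x=-h^{-2}+h^{-4}V<0$, where $V\le1/4$ is the variance of a law on $[0,1]$.

\begin{theorem}\label{rootn}
Assume \textup{(A1)--(A4)} and $Y\in[0,1]$. Then $\sqrt n(\hat\Sigma-\Sigma)$ has a centered Gaussian limit. There is a set of at most $d$ points of $\Omega$, depending only on the model, such that $\Span(\Sigma)=\CS$ whenever $\omega$ is positive on it. In that case, if $\hat P_\omega$ is the projection onto the $d$ leading eigenvectors of $\hat\Sigma$, then $\sqrt n(\hat P_\omega-P)$ has a centered Gaussian limit.
\end{theorem}

Other estimators of $\CS$ are known to be root-$n$ consistent under suitable conditions \citep{Xia07}, and the linearization behind Theorem~\ref{rootn} is standard \citep{Samarov,Newey}. The new point is that the modal target is the whole central subspace, with no smoothing bias in the response to remove.

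\section{Sharpness of the conditions}

\subsection{Symmetric errors and finitely many bandwidths}\label{finite}

If $Y\in[0,1]$ and every $\mu_x$ is symmetric, then $M_h(x)=E(Y\mid X=x)$ for all $h>1/2$. These bandwidths recover only the central mean subspace, so skewness cannot be dropped.

Next fix $h_1,\dots,h_k>1/2$. Let $g(y)=12y(1-y)^2$ on $[0,1]$, and let $m_i$ be its mode at bandwidth $h_i$. Choose a smooth $\psi\ne0$, supported in $(1/2,3/4)$, that is orthogonal to $1$, to $y$ and to each $\phi_{h_i}'(m_i-y)$. For small $\epsilon>0$, the conditional densities
\[
g(y)+\epsilon\tanh(\beta^\top x)\psi(y)
\]
are skewed, and $\CS=\Span(\beta)$ for Gaussian $X$. Yet the mean, the ordinary mode $1/3$ and all $k$ smoothed modes are constant in $x$. Thus skewness does not make the ordinary mode exhaustive, and the exceptional set in Theorem~\ref{exh}(iii) is needed.

\subsection{Gaussian tails}\label{gauss}

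For $\alpha\ge0$ let $I_\pm=\int_0^\infty y^\alpha e^{-y^2/2\pm y}dy$, and define
\[
k_\alpha(y)=\begin{cases}|y|^\alpha/I_-,&y<0,\\-y^\alpha/I_+,&y>0,\end{cases}
\qquad
g_\alpha(y)=c_\alpha\int_{-\infty}^yk_\alpha(\eta)e^{-\eta^2/2+\eta}\,d\eta .
\]
The last integral rises from $0$ to $1$ on $(-\infty,0]$, falls back to $0$ on $[0,\infty)$, and is $O(e^{-y^2/3})$. With normalizing constants $c_\alpha$, the $g_\alpha$ are therefore distinct unimodal densities.

Since $k_\alpha$ is positively homogeneous, the derivative $(g_\alpha'*\phi_{\sqrt t})(m)$ is a positive multiple of
\[
J(\xi)=\int k_\alpha(\eta)e^{-\eta^2/2+\xi\eta}\,d\eta,\qquad \xi=\frac{1+m/t}{\sqrt{1+1/t}} .
\]
We have $J(1)=0$, and $J'<0$ because $\eta k_\alpha(\eta)<0$. Hence every $g_\alpha$, and every finite mixture of them, has the single critical point
\[
M_h=h\sqrt{1+h^2}-h^2
\]
at every bandwidth $h>0$. This path is not constant, so all these densities are skewed. After a common rescaling they satisfy $Ee^{Y^2}<\infty$. Theorems~\ref{arc} and~\ref{path} therefore fail for $q=2$. So does Theorem~\ref{exh}: a mixture of $g_0$ and $g_1$ with weights depending on $\beta^\top x$ hides $\beta$ at all bandwidths.

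\section{Conclusion}

A skewed light-tailed distribution is determined by the way its peak moves under Gaussian smoothing. This justifies the proposal of \citet{LDG} to estimate the central subspace from modes under skewed errors, provided that the response bandwidth is varied instead of being sent to zero.

Two questions remain open here. We do not know whether one generic bandwidth can replace the $d$ bandwidths of Theorem~\ref{exh}(iii). Also, our identification results give no quantitative lower bound on the $d$th eigenvalue, which can be small for nearly symmetric laws. Such a bound would guide the choice of $\Pi$ in finite samples.

\appendix
\section{Proofs of main results}

\subsection*{Auxiliary lemmas}

Call $F$ \emph{caloric} if it is entire on $\C^2$ and $\partial_sF=\frac12\partial_z^2F$. If $F(\cdot,s_0)\equiv0$ for one $s_0$, then all derivatives of $F$ vanish there and $F\equiv0$.

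For light-tailed $\mu$ the function $L_\mu$ is caloric. The operator $D=z+s\partial_z$ commutes with $\partial_s-\frac12\partial_z^2$, so $D^kL_\mu$ is caloric too. Differentiating the Appell transformation $u_\mu(m,t)=\phi_{\sqrt t}(m)L_\mu(m/t,-1/t)$ gives
\begin{equation}\label{appell}
\partial_m^ku_\mu(m,t)=(-1)^k\phi_{\sqrt t}(m)\,(D^kL_\mu)(m/t,-1/t).
\end{equation}
Since $D^kL_\mu(z,0)=z^kL_\mu(z,0)$, the linear map $\mu\mapsto D^kL_\mu$ is injective. By Young's inequality and Cauchy's estimates, $F=D^kL_\mu$ satisfies
\begin{equation}\label{growth}
\log|F(z,s)|\le C_0(1+|z|^\rho+|s|^\kappa)\qquad\text{for some }0<\rho<2,\ \kappa>0,
\end{equation}
namely with $\rho=q/(q-1)$ and $\kappa=q/(q-2)$.

Let $\He_n$ be the monic Hermite polynomials for the weight $e^{-\xi^2/2}$. Their roots are simple, and consecutive ones have no common root. By \citet{Schur29,Schur31}, $\He_{2j}(\xi)$ for $j\ge2$ and $\He_{2j+1}(\xi)/\xi$ for $j\ge1$ are irreducible over $\mathbb Q$. As $\He_2$ has rational roots, it follows that
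\begin{equation}\label{schur}
\He_n(\xi)=\He_{n'}(\xi)=0\ \text{ and }\ \xi\ne0\quad\Longrightarrow\quad n=n'.
\end{equation}

The first lemma is local. The Hermite description of zeros in its proof is classical, and part (i) is known \citep{PS,PKS}. The use of \eqref{schur} follows the idea of \citet{AK}.

\begin{lemma}\label{local}
Let $F\not\equiv0$ be caloric.
\begin{enumerate}
\item[(i)] The common zeros of $F$ and $\partial_zF$ are isolated in $\C^2$.
\item[(ii)] Let $G$ be caloric and not a constant multiple of $F$. Near any non-isolated common zero of $F$ and $G$, their common zero set is the graph $z=\gamma(s)$ of a holomorphic function.
\end{enumerate}
\end{lemma}

\begin{proof}
Translate the zero under consideration to the origin, and let $n\ge1$ be the order of $F(\cdot,0)$ at $0$. For any caloric $H$, Taylor's formula and the equation give
\begin{equation}\label{herm}
H(w\xi,-w^2)=\sum_{l\ge0}\frac{\partial_z^lH(0,0)}{l!}\,w^l\He_l(\xi).
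\end{equation}
So $\Phi(\xi,w)=w^{-n}F(w\xi,-w^2)$ is entire, and $\Phi(\cdot,0)$ is a nonzero multiple of $\He_n$. The implicit function theorem gives holomorphic solutions $\xi_1(w),\dots,\xi_n(w)$ of $\Phi=0$ that start at the $n$ distinct roots of $\He_n$. By Rouch\'e's theorem, $F(\cdot,s)$ has exactly $n$ zeros near $0$ for small $s$. For $s=-w^2\ne0$ they are therefore the simple zeros $w\xi_i(w)$. This proves (i).

For each $i$, the function $G(w\xi_i(w),-w^2)$ either vanishes identically or has no zeros for small $w\ne0$. Suppose it vanishes identically and $\xi_i(0)\ne0$. Choose $c$ so that $H=G-cF$ has $\partial_z^nH(0,0)=0$. Since $H\not\equiv0$, the order $n'$ of $H(\cdot,0)$ at $0$ is finite, and $n'\ne n$. Substituting $\xi=\xi_i(w)$ in \eqref{herm} and taking the coefficient of $w^{n'}$ gives $\He_{n'}(\xi_i(0))=0$. This contradicts \eqref{schur}.

Hence, if the origin is not isolated, the common zeros near it form the single branch with $\xi_i(0)=0$. Because $\Phi(-\xi,-w)=(-1)^n\Phi(\xi,w)$, uniqueness in the implicit function theorem shows that this $\xi_i$ is odd. Thus $w\xi_i(w)$ is even in $w$, and so is holomorphic in $s=-w^2$.
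\end{proof}

The next two lemmas show that a holomorphic branch of zeros cannot escape to infinity. The first says that a fast-moving zero forces $F$ to be very small nearby.

\begin{lemma}\label{speed}
Let $F$ be caloric. Let $\gamma$ be holomorphic on $|s-s_1|<\delta$, with $F(\gamma(s),s)=0$ and $|\gamma'(s)|\ge v>0$ there. Put $\ell=v\delta$, and suppose $|F(z,s)|\le A$ whenever $|s-s_1|<\delta$ and $|z-\gamma(s)|\le\ell$. Then
\[
|F(z,s_1)|\le3A\,e^{-v^2\delta/64}\qquad\text{for }|z-\gamma(s_1)|\le\ell/32 .
\]
\end{lemma}

\begin{proof}
Let $n=\lfloor v^2\delta/16\rfloor$. The case $n=0$ is trivial, so assume $n\ge1$. Put $a_k(s)=\partial_z^kF(\gamma(s),s)$. Then $a_0=0$, and $|a_k|\le Ak!/\ell^k$ by Cauchy's estimate. The heat equation gives $a_{k-1}'=\gamma'a_k+\frac12a_{k+1}$, that is,
\begin{equation}\label{rec}
a_k=\frac{a_{k-1}'-\frac12a_{k+1}}{\gamma'},\qquad k\ge1 .
\end{equation}
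For $0\le j\le n$, let $A_{k,j}$ be the supremum of $|a_k|$ on $|s-s_1|<\delta(1-j/(2n))$. With $\lambda=8n/\ell$, we claim that
\[
A_{k,j}\le A\,2^{-j}\lambda^k\qquad\text{whenever }k+j\le2n .
\]
This is clear for $k=0$, and for $j=0$ it follows from $k!\le(2n)^k$. For $k\ge1$, \eqref{rec}, Cauchy's estimate in $s$ and induction on $j$ give
\[
A_{k,j+1}\le\frac{2n}{\ell}A_{k-1,j}+\frac1{2v}A_{k+1,j}
\le A\,2^{-j}\lambda^k\Big(\frac14+\frac{4n}{v^2\delta}\Big)\le A\,2^{-j-1}\lambda^k .
\]
This proves the claim. In particular $|a_k(s_1)|\le A2^{-n}\lambda^k$ for $k\le n$. For $|z-\gamma(s_1)|\le\ell/32$, the Taylor series now yields
\[
|F(z,s_1)|\le A2^{-n}e^{n/4}+A\sum_{k>n}32^{-k}\le2Ae^{-n/4}\le3Ae^{-v^2\delta/64}.\qedhere
\]
\end{proof}

\begin{lemma}\label{bounded}
Let $F\not\equiv0$ be caloric and satisfy \eqref{growth}. Let $\gamma$ be holomorphic on $|s-s_*|<R$, where $0<R\le\infty$, with $F(\gamma(s),s)=0$. Then $|\gamma(s)|\le C(1+|s|)^C$ on this disc, for some constant $C$.
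\end{lemma}

\begin{proof}
After translating both variables and multiplying $F$ by a constant, we may assume $s_*=0$ and $F(0,0)=1$. Fix $0<\tau<R$ and write $N(x)=C_0(1+x^\rho+\tau^\kappa)$. The constants $C,C'$ below do not depend on $\tau$.

\emph{Step 1: a lower bound for $F$.} Since $\rho<2$, there is $r_0\le C(1+\tau)^C$ such that $r_0^2\ge6\tau$ and $N(x)\le x^2/(4\tau)$ for all $x\ge r_0$. We show that
\begin{equation}\label{lower}
\max_{|z|\le r_0}|F(z,s)|\ge\tfrac12\qquad\text{for }|s|\le\tau .
\end{equation}
Let $\vartheta^2=-s$ and $Z\sim N(0,1)$. Then
\[
1=F(0,0)=\sum_{k\ge0}\frac{(-s)^k}{2^kk!}\,\partial_z^{2k}F(0,s)=E\,F(\vartheta Z,s),
\]
where termwise integration is justified by $\rho<2$. On the event $|\vartheta Z|>r_0$ we have $|F(\vartheta Z,s)|\le e^{Z^2/4}$ and $Z^2>6$. This event contributes at most $E\,e^{Z^2/4}1\{Z^2>6\}=\sqrt2\Pr(Z^2>3)<1/2$, which proves \eqref{lower}.

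\emph{Step 2: a disc on which the zero moves fast.} We select an extremal point, as in the usual proof of Bloch's theorem. Let
\[
Q=\max_{|s|\le\tau}|\gamma'(s)|(\tau-|s|)^{3/4},\qquad r=4Q\tau^{1/4}.
\]
Integration along radii gives $|\gamma(s)-\gamma(0)|\le r$ for $|s|\le\tau$. It suffices to show $r\le C(1+\tau)^C$. We may therefore assume $r\ge\max(r_0,|\gamma(0)|)$, so that $|\gamma(s)|\le2r$ for $|s|\le\tau$.

Let the maximum be attained at $s_1$, and put $\eta=\tau-|s_1|>0$ and $V=|\gamma'(s_1)|=Q\eta^{-3/4}$. On $|s-s_1|<\eta/2$ we have $|\gamma'|\le2V$. The Schwarz lemma then gives $|\gamma'(s)-\gamma'(s_1)|\le V/2$ for $|s-s_1|\le\eta/12$. So Lemma~\ref{speed} applies with $v=V/2$ and $\delta=\eta/12$. In terms of $\sigma=(\tau/\eta)^{1/4}\ge1$,
\[
\ell=\frac r{96\sigma},\qquad v^2\delta=\frac{r^2\sigma^2}{768\,\tau},
\]
and we may take $A=e^N$ with $N=N(8r)$.

\emph{Step 3: three circles.} Let $g(x)=\log\max_{|z-\gamma(s_1)|\le x}|F(z,s_1)|$. By Lemma~\ref{speed}, \eqref{lower} and \eqref{growth}, respectively,
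\[
g(\ell/32)\le N+\log3-v^2\delta/64,\qquad g(3r)\ge-\log2,\qquad g(6r)\le N .
\]
By Hadamard's three circles theorem, $g$ is a convex function of $\log x$. Hence
\[
g(3r)-g(\ell/32)\le\{g(6r)-g(3r)\}\log_2(96r/\ell)\le(N+1)\log_2(96^2\sigma).
\]
Combining these inequalities gives
\[
\frac{r^2\sigma^2}{64\cdot768\,\tau}\le N+\log6+(N+1)\log_2(96^2\sigma)\le C(N+1)\sigma^2 .
\]
Thus $r^2\le C'\tau(1+r^\rho+\tau^\kappa)$. Since $\rho<2$, this gives $r\le C(1+\tau)^C$.
\end{proof}

The following lemma is the core of Theorems~\ref{arc}--\ref{exh}.

\begin{lemma}\label{line}
Let $F=D^kL_\mu$, where $\mu\ne0$ is a light-tailed signed measure. Let $G$ be caloric and not a constant multiple of $F$. Suppose the real common zeros of $F$ and $G$ accumulate at $(z_*,s_*)\in\R^2$. Then there are real $\alpha,\beta$ such that $F$ and $G$ vanish on the whole line $z=\alpha+\beta s$ and have no other common zeros near $(z_*,s_*)$.
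\end{lemma}

\begin{proof}
By Lemma~\ref{local}(ii), the common zeros near $(z_*,s_*)$ form a holomorphic graph $z=\gamma(s)$. The function $\gamma$ is real on a real sequence accumulating at $s_*$, so its Taylor coefficients at $s_*$ are real. Let $R$ be the radius of convergence. Both $F$ and $G$ vanish on the graph over the disc $\mathbb D=\{|s-s_*|<R\}$.

\emph{The function $\gamma$ is a polynomial.} Suppose $R<\infty$, and let $s_0\in\partial\mathbb D$. By Lemma~\ref{bounded}, $\gamma$ is bounded on $\mathbb D$. Its cluster set at $s_0$,
\[
\bigcap_{\epsilon>0}\overline{\gamma(\mathbb D\cap\{|s-s_0|<\epsilon\})},
\]
is a decreasing intersection of nonempty compact connected sets, so it is nonempty and connected. It lies in the discrete zero set of $F(\cdot,s_0)$, and is therefore a single point $z_0$. Thus $\gamma(s)\to z_0$ as $s\to s_0$ in $\mathbb D$, and $(z_0,s_0)$ is a non-isolated common zero. By Lemma~\ref{local}(ii), $\gamma$ extends holomorphically across $s_0$. This holds at every boundary point, which contradicts the definition of $R$. Hence $R=\infty$, and Lemma~\ref{bounded} shows that $\gamma$ is a polynomial.

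\emph{Its degree is at most one.} We use a maximum principle argument similar to that of \citet{NV}. Suppose the degree is at least two. By \eqref{appell}, $w=\partial_m^ku_\mu$ vanishes on the real curve $m=\chi(t)=t\gamma(-1/t)$, and $|\chi(t)|\ge c/t$ on some interval $(0,t_0]$, with $c>0$. Say $\chi>0$ there; the other sign is symmetric. Let
\[
\mathcal E=\{(m,t):0<t\le t_0,\ m\ge\chi(t)\}.
\]
On $\mathcal E$ we have $1/t\le m/c$. Since $|\phi^{(k)}_{\sqrt t}(y)|\le Ct^{-(k+1)/2}e^{-y^2/(4t)}$, on $\mathcal E$
\[
|w(m,t)|\le Cm^{(k+1)/2}\big\{|\mu|([m/2,\infty))+e^{-m^2/(16t_0)}\big\}\longrightarrow0\qquad(m\to\infty).
\]
The sets $\mathcal E\cap\{m\le m_0\}$ are compact. If $w$ were positive somewhere on $\mathcal E$, then $e^{-t}w$ would attain a positive maximum on $\mathcal E$, at a point with $m>\chi(t)$. There $\partial_tw\ge w>0$ and $\partial_m^2w\le0$, contradicting the heat equation. The same applies to $-w$. So $w=0$ on $\mathcal E$, which has nonempty interior. By \eqref{appell}, $F\equiv0$, contradicting $\mu\ne0$.
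\end{proof}

\subsection*{Proof of Lemma~\ref{basic}}
\begin{proof}
If $x,x'\in\Omega$ and $x-x'\in\mathcal N$, convexity gives $L_x(\cdot,0)=L_{x'}(\cdot,0)$, and hence $\mu_x=\mu_{x'}$. So $\mathcal N^\perp$ satisfies \eqref{sdr}, and every vector \eqref{slope} is orthogonal to $\mathcal N$.

Conversely, suppose $B$ satisfies \eqref{sdr}. For each $z$, the $C^1$ function $x\mapsto L_x(z,0)$ agrees almost everywhere with a function of $B^\top x$. Its derivative therefore vanishes in every direction orthogonal to $\Span(B)$. Hence $\mathcal N^\perp\subseteq\Span(B)$, and $\CS=\mathcal N^\perp$.

By \eqref{appell}, degenerate critical points of $\mu_x$ correspond to common zeros of $DL_x$ and $\partial_zDL_x$. These are countable by Lemma~\ref{local}(i).
\end{proof}

\subsection*{Proof of Theorem~\ref{arc}}
\begin{proof}
If $\nu$ is not a multiple of $\mu$, then $G=D^kL_\nu$ is not a multiple of $F=D^kL_\mu$. By \eqref{appell} and Lemma~\ref{line}, near each of its points the arc lies on a line $m=\alpha t-\beta$. This line is locally constant along the arc, and hence constant. This contradicts the hypothesis.
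\end{proof}

\subsection*{Proof of Theorem~\ref{path}}
\begin{proof}
A common critical point $m$ at bandwidth $h$ gives the real common zero $(m/h^2,-1/h^2)$ of $F=DL_\mu$ and $G=DL_\nu$. In case (b) there are uncountably many of these zeros, so they accumulate. In case (a), choose $r$ with $\mu([-r,r])\ge1/2$. Comparing $u_\mu$ at a mode $m$ with its value at $0$ gives, for $h\ge h_0$,
\[
\tfrac12e^{-r^2/(2h_0^2)}\le\mu\{|y|>|m|/2\}+e^{-m^2/(8h^2)} .
\]
So $|m|/h$ is bounded. The zeros form a bounded infinite set, and again they accumulate.

Suppose $\mu\ne\nu$. Both have mass one, so $G$ is not a multiple of $F$. By Lemma~\ref{line}, $F$ and $G$ vanish on a real line $z=\alpha+\beta s$. At $s=0$ this gives $\alpha L_\mu(\alpha,0)=0$, so $\alpha=0$. For all $s$ we then have
\[
0=F(\beta s,s)=s\,e^{-s\beta^2/2}\int(y+\beta)\,e^{s(y+\beta)^2/2}\,\mu(dy).
\]
Thus all odd moments of $\mu$ about $-\beta$ vanish. Its moment generating function is entire, so $\mu$ is symmetric about $-\beta$. The same computation applies to $\nu$.
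\end{proof}

\subsection*{Proof of Theorem~\ref{exh}}
\begin{proof}
(i) The relation $Y\indep X\mid R(X)$ says that $\mu_X$ is almost surely a function of $R(X)$, and this implies the same for each $M_h(X)$. Conversely, let $X'$ be a conditionally independent copy of $X$ given $R(X)$. If each $M_h(X)$ is a function of $R(X)$, then almost surely $M_h(X)=M_h(X')$ for all $h\in\mathcal H$. By (A1) and Theorem~\ref{path}(a), $\mu_X=\mu_{X'}$ almost surely. So $\mu_X((-\infty,y])$ has conditional variance zero given $R(X)$ for every rational $y$, as required.

(ii) We show that for each nonzero $v\in\CS$, the set $\mathcal Z_v=\{h:v^\top\Lambda_hv=0\}$ is Lebesgue null. Together with Lemma~\ref{basic}, this proves (ii).

Put $F_x=DL_x$ and $G_x=v^\top\nabla_xF_x$. By (A2), $G_x$ is a locally uniform limit of difference quotients of caloric functions, so it is caloric. Suppose $\mathcal Z_v$ has positive measure. By Fubini's theorem, for almost every $x$ we have $v^\top b(x,h,m(x,h))=0$ for almost every $h\in\mathcal Z_v$. Fix such an $x$ with $\mu_x$ skewed. By Lemma~\ref{basic}, \eqref{slope} and \eqref{appell}, $F_x$ and $G_x$ have uncountably many real common zeros.

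The proof of Theorem~\ref{path} shows that $F_x$ vanishes on no real line $z=\alpha+\beta s$. Lemma~\ref{line} therefore gives $G_x=cF_x$. At $s=0$ this reads
\[
v^\top\nabla_xL_x(z,0)=c\,L_x(z,0).
\]
Since $L_x(0,0)=1$ for all $x$, we get $c=0$. So $v^\top\nabla_xL_x(\cdot,0)=0$ for almost every $x$, and by continuity for every $x$. Hence $v\in\mathcal N=\CS^\perp$, a contradiction.

(iii) Suppose $\Span(\Lambda_{h_1}+\dots+\Lambda_{h_j})$ is a proper subspace of $\CS$, and take a nonzero $v\in\CS$ orthogonal to it. For every $h_{j+1}\notin\mathcal Z_v$, adding the positive semidefinite matrix $\Lambda_{h_{j+1}}$ increases the rank. The claim follows by induction and Fubini's theorem.
\end{proof}

\subsection*{Proof of Proposition~\ref{transf}}
\begin{proof}
The transformation is bounded and injective, so only skewness needs proof. Let $Q$ be the quantile function of $T(Y)$ given $X=x$. The conditional law of $e^{\lambda T(Y)}$ is symmetric exactly when $e^{\lambda Q(\eta)}+e^{\lambda Q(1-\eta)}$ is constant for almost all $\eta\in(0,1/2)$.

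For $r>1$, strict convexity shows that $A+B$ and $A^r+B^r$ determine a pair $0<A\le B$. Symmetry for two values of $\lambda$ would thus make $Q$ almost everywhere constant on $(0,1/2)$ and on $(1/2,1)$, leaving at most two support points. So the events that the transformed conditional law is symmetric are almost surely disjoint for distinct $\lambda$. Only countably many of them can have positive probability.
\end{proof}

\subsection*{Proof of Theorem~\ref{cons}}
\begin{proof}
Condition on $(X_1,H_1)=(x,h)$. By Lemma~\ref{basic} we may assume that $\mu_x$ has no degenerate critical point at bandwidth $h$. Its modes form a finite set $\mathcal M(x,h)\subset[0,1]$.

The term $i=1$ contributes $O\{(na^p)^{-1}\}=o(a^2)$ to $\mathcal L_1$ and to each of its derivatives. At each $\theta$, these functions have variance $O\{(na^p)^{-1}\}=o(a^2)$. Each is bounded on $\Theta$ by a constant times $n^{-1}\sum_iK_a(X_i-x)=O_p(1)$. Hence $\mathcal L_1$ converges in probability, in $C^2(\Theta)$, to
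\[
f(x)\int K(\xi)\,u_x(\theta_0+\theta_1^\top\xi,h^2)\,d\xi .
\]
The maximizers of this limit are exactly the points $(m,0)$ with $m\in\mathcal M(x,h)$, and its Hessian there is negative definite. So with probability tending to one, $\hat\theta$ lies in a small fixed ball around one of these points, on which $\mathcal L_1$ is uniformly strongly concave.

For $m\in\mathcal M(x,h)$, put $b=b(x,h,m)$ and $\theta_m=(m,ab)$. Up to $o(a)$, the mean of $\nabla\mathcal L_1(\theta_m)$ is
\[
\int K(\xi)\binom1\xi\,\partial_mu_{x+a\xi}(m+ab^\top\xi,h^2)\,f(x+a\xi)\,d\xi ,
\]
which is $o(a)$ by \eqref{slope}. Thus $\nabla\mathcal L_1(\theta_m)=o_p(a)$, and strong concavity gives $\min_m\|\hat\theta-\theta_m\|=o_p(a)$.

Let $b_j$ be the vector nearest to $\hat b_j$ among $b(X_j,H_j,m)$, $m\in\mathcal M(X_j,H_j)$, and put $\tilde\Lambda=n^{-1}\sum_j\Gamma(b_j)$. We have shown $\hat b_1-b_1\to0$ in probability. Since $\Gamma$ is bounded and Lipschitz, exchangeability gives $E\|\hat\Lambda-\tilde\Lambda\|\to0$.

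By Lemma~\ref{basic}, $\Span(\tilde\Lambda)\subseteq\CS$. For unit $v\in\CS$,
\[
v^\top\tilde\Lambda v\ge\frac1n\sum_jg_v(X_j,H_j),\qquad g_v(x,h)=\min_{m\in\mathcal M(x,h)}v^\top\Gamma\{b(x,h,m)\}v .
\]
Theorem~\ref{exh}(ii), applied to a minimizing choice of mode, gives $Eg_v>0$. The functions $g_v$ are bounded and uniformly Lipschitz in $v$. So $\inf_vEg_v>0$, and the law of large numbers holds uniformly in $v$. The $d$th eigenvalue of $\tilde\Lambda$ therefore exceeds a positive constant with probability tending to one, while the remaining $p-d$ eigenvalues are zero. The Davis--Kahan inequality completes the proof.
\end{proof}

\subsection*{Proof of Theorem~\ref{rootn}}
\begin{proof}
Put $\epsilon_n=a^r+\{\log n/(na^{p+2})\}^{1/2}$, so that $\epsilon_n^2=o(n^{-1/2})$. All bounds below are uniform over $x\in\operatorname{supp}\omega$, $m\in[-1,2]$ and $h\in\operatorname{supp}\Pi$.

For $|\alpha|\le1$ and $k\le3$, the estimator $\partial_x^\alpha\partial_m^k\hat U$ has bias $O(a^r)$. Its summands are $O(a^{-p-1})$, and their variances and Lipschitz constants are $O(a^{-p-2})$. Bernstein's inequality on a grid of polynomial size gives $\partial_x^\alpha\partial_m^k(\hat U-U)=O_p(\epsilon_n)$.

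By (A3) and compactness, with probability tending to one $\hat M_h(x)$ is a unique nondegenerate maximizer close to $M_h(x)$, and its gradient is $\hat b$. For $\Delta=\hat M_h-M_h$, Taylor expansion of the first-order condition and of the formula for $\hat b$ gives
\[
\Delta=-\frac{\partial_m\hat U(x,M_h,h)}{\partial_m^2U(x,M_h,h)}+O_p(\epsilon_n^2),\qquad\nabla\Delta=O_p(\epsilon_n).
\]
Let $W(x,h)$ be the matrix with entries $\partial_k(\omega\,\partial_lM_h)+\partial_l(\omega\,\partial_kM_h)$. Expanding $\hat\Sigma$ and integrating by parts in $x$, we obtain
\[
\hat\Sigma-\Sigma=-\iint\Delta\,W\,dx\,d\Pi+O_p(\epsilon_n^2)
=\frac1n\sum_{i=1}^n\int K_a(X_i-x)\Psi(x,Y_i)\,dx+o_p(n^{-1/2}),
\]
where
\[
\Psi(x,y)=\int W(x,h)\,\frac{\phi_h'(M_h(x)-y)}{\partial_m^2U(x,M_h(x),h)}\,\Pi(dh).
\]
Since $\partial_mU(x,M_h(x),h)=0$, each summand has mean $O(a^r)=o(n^{-1/2})$, and $E\Psi(X,Y)=0$. The function $\Psi$ is bounded and continuous, so the $i$th summand converges in $L^2$ to $\Psi(X_i,Y_i)$. Therefore
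\[
\sqrt n(\hat\Sigma-\Sigma)=n^{-1/2}\sum_{i=1}^n\Psi(X_i,Y_i)+o_p(1),
\]
and the central limit theorem applies.

The subspaces $\mathcal N_x=\{v:v^\top\nabla_xL_x(\cdot,0)=0\}$ intersect in $\mathcal N$, which has codimension $d$. So at most $d$ of them already intersect in $\mathcal N$. If $v^\top\Sigma v=0$, the proof of Theorem~\ref{exh}(ii) shows that $v\in\mathcal N_x$ for every $x$ with $\omega(x)>0$. Hence $\Span(\Sigma)=\CS$ when $\omega$ is positive at the chosen points. The projection onto the $d$ leading eigenvectors is then a smooth function near $\Sigma$, and the delta method finishes the proof.
\end{proof}

\end{document}
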